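# Matching Capacity: The Minimax Sample Complexity of Contrastive Reinforcement Learning with Softmax and General Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learners usually score a transition by $\exp(\langle\phi,\psi\rangle/\tau)$. The theory of contrastive exploration instead takes the score to be the inner product itself, so that the transition kernel has low rank. The exponential score generally has infinite rank, and those guarantees do not apply to it.

We show that, for a general similarity function, the role of the rank is played by its *matching capacity* $D$: the largest expected number of pairs that it can match correctly in a batch. With horizon $H$, $A$ actions and $F$ candidate critics per step, an algorithm that minimizes the InfoNCE loss finds an $\varepsilon$-optimal policy in $\tilde O(H^4AD\log F/\varepsilon^2)$ episodes. We prove a matching lower bound under a mild condition on the similarity, in a stated range of parameters.

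We also compute $D$ exactly for the softmax critic. It is of order $e^{1/\tau}$ in high dimension and of order $\tau^{-d/2}$ in fixed dimension $d$. The upper bound extends to zero-sum Markov games. A bound polynomial in $D$ remains true when no negative sampling distribution is available.

## 1 Introduction

Temporal contrastive learning trains two encoders to tell the true successor of a state-action pair from negative samples. Qiu et al. (2022) showed that this can drive provably efficient exploration in reinforcement learning (RL). Their critic is an inner product $\langle\phi(s,a),\psi(s')\rangle$ in $\mathbb R^d$, so their environment is a Markov decision process (MDP) of rank $d$, and their bonus relies on this linear structure.

In common implementations, the inner product is a *logit* (Oord et al., 2018; Srinivas et al., 2020), often normalized and divided by a temperature $\tau$ (Chen et al., 2020). The transition model fitted by such a critic is

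$$P(ds'\mid s,a)\ \propto\ \exp\big(\langle\phi(s,a),\psi(s')\rangle/\tau\big)\,\nu(ds'),$$

where $\nu$ is the law of the negatives. Its value functions are not linear in $\phi$, and its rank can be infinite even when $d=1$. This leads to the question:

> *Which property of a contrastive critic determines how many episodes RL needs?*

An answer requires a quantity that is finite for infinite-rank critics and does not depend on $\nu$. It also requires an exploration method that uses no linear structure, and hard instances built from the given critic alone. The two obvious estimates for the softmax critic are the density bound $e^{2/\tau}$ and the covering number $O(1/\tau)^d$. Each turns out to be roughly the square of the truth in its regime.

**Contribution.** We introduce the matching capacity $D$ of a similarity function and prove four results.

1. The minimax number of episodes is $\tilde\Theta(H^4AD\log F/\varepsilon^2)$. The upper bound holds for every similarity and is attained with the InfoNCE loss (Theorem 3.3). The lower bound holds under the conditions of Theorem 3.4.
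2. The capacity of a rank-$d$ critic is at most $d$. The capacity of the softmax critic is exactly the reciprocal of the minimal Gaussian energy of the unit ball (Theorem 3.2). This determines the dependence on temperature and embedding dimension.
3. Polynomially many episodes in $D$ suffice even if $\nu$ and the partition function are both unknown, and all negatives come from the agent's own data (Theorem 3.6).
4. The upper bound extends to Nash equilibria of zero-sum Markov games (Theorem 4.1).

**Related Work.** Low-rank MDPs with unknown features have been learned by maximum likelihood (Agarwal et al., 2020; Uehara et al., 2022) and by contrastive estimation (Qiu et al., 2022; Zhang et al., 2022). The closest result is that of Huang and Cheng (2026), who obtain the sharp rate $\tilde\Theta(H^4Ad\log F/\varepsilon^2)$ for rank $d$. We borrow two of their ideas: rewarding only the first uncertain step of an episode, and letting the agent in the hard instance wait for a favorable state. Their upper bound rests on a volume argument in the $d$-dimensional feature space. We replace it with probing at several thresholds.

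Log-linear transitions have been studied with known features (Chowdhury et al., 2021; Hwang and Oh, 2023), in imitation learning (Nachum and Yang, 2021), and, for Gaussian noise, under an eluder dimension bound (Ren et al., 2022). To our knowledge, their minimax complexity with unknown encoders was not known.

Our upper bounds pass through pushforward coverability (see Amortila et al., 2024) and use a potential argument in the style of Xie et al. (2023). Negatives drawn from the agent's own data were analyzed for Block MDPs by Misra et al. (2020).

Matching capacity is an asymmetric relative of the maximum diversity of Leinster and Meckes (2016), and a transposed form of the total sensitivity of Langberg and Schulman (2010). The midpoint substitution in the proof of Theorem 3.2 is Minty's change of variables, which Carlier et al. (2023) used for entropic optimal transport.

## 2 Preliminaries

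**Single-Agent MDP.** The state space $\mathcal S$ is standard Borel, there are $A$ actions, the horizon is $H\ge2$, and $s_1$ is fixed. The rewards $r_h(s,a)\in[0,1]$ are known and the kernels $P_1,\dots,P_{H-1}$ are unknown. We write $z=(s,a)$. Policies may be randomized and history-dependent. We denote the trajectory law of $\pi$ by $P^\pi$ and its expected total reward by $V^\pi$. A policy is $\varepsilon$-optimal if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\varepsilon$.

**Zero-Sum Markov Game.** Here an action is a pair in $\mathcal A\times\mathcal B$, chosen by a maximizing and a minimizing player. The pair $(\pi_1,\pi_2)$ is an $\varepsilon$-approximate Nash equilibrium if $\sup_{\pi}V^{\pi,\pi_2}-\inf_{\pi}V^{\pi_1,\pi}\le\varepsilon$.

**Contrastive Transition Kernel.** A *similarity* is a function $\kappa:\mathcal U\times\mathcal V\to[0,\infty)$. A *critic* is a measurable function $f(z,s')\ge0$. It is *built from* $\kappa$ if $f(z,s')=\kappa(\phi(z),\psi(s'))$ for some encoders $\phi,\psi$.

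**Definition 2.1 (Matching Capacity).**

$$D(\kappa)=\sup\ \sum_{i=1}^n\frac{\kappa(u_i,v_i)}{\sum_{j=1}^n\kappa(u_i,v_j)},$$

where the supremum is over all $n$ and all batches $(u_i,v_i)_{i\le n}$ with $\kappa(u_i,v_i)>0$. Pairs may be repeated.

We call the sum the *score* of the batch. It is the expected number of correct matches when each $u_i$ picks a partner with probability proportional to similarity.

**Assumption 2.2 (Contrastive Transition Kernel).** The learner knows classes $\mathcal F_h$ of at most $F$ critics. For each $h$, there are a probability measure $\nu_h$ and a critic $f_h^*\in\mathcal F_h$, built from a similarity of capacity at most $D$, such that

$$P_h(ds'\mid z)=\frac{f_h^*(z,s')\,\nu_h(ds')}{\int f^*_h(z,x)\,\nu_h(dx)}=:p_h(s'\mid z)\,\nu_h(ds').$$

**Notation.** The symbol $\lesssim$ hides absolute constants, and $c$ is a sufficiently small absolute constant. For finite measures, let $\mathrm{hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $0\le g\le1$,

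$$\int g\,dP\le2\int g\,dQ+2\,\mathrm{hel}^2(P,Q).\tag{1}$$

We also use the following inequality of Foster et al. (2024). If $P,Q$ are laws of a finite sequence, with conditional laws $P_i,Q_i$ given the past, then

$$\mathrm{hel}^2(P,Q)\le7\,\mathbb E_P\sum_i\mathrm{hel}^2(P_i,Q_i).\tag{2}$$

## 3 Contrastive Learning for Single-Agent MDP

### 3.1 Algorithm

We first work in the access model of Qiu et al. (2022). The negative distribution is known, and the learner can integrate against it and plan in a learned model. Only interactions with the environment are counted.

**Assumption 3.1 (Negative Sampling Distribution).** Each $\nu_h$ is known. For every $f\in\mathcal F_h$, the density $p_f(x\mid z)=f(z,x)/\int f(z,\cdot)\,d\nu_h$ is well defined and at most $R$.

For softmax critics with embeddings of norm at most one, we may take $R=e^{2/\tau}$. The constant $R$ sets the number of negatives. It does not enter the number of episodes.

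**Contrastive Loss.** To each transition $(z,x_0)$ observed at step $h$, we attach $K=\lceil2R\rceil$ independent negatives $x_1,\dots,x_K\sim\nu_h$. To *fit* step $h$ is to choose

$$\hat f_h\in\arg\min_{f\in\mathcal F_h}\ \sum_{\text{all data so far}}-\log\frac{f(z,x_0)}{\sum_{l=0}^Kf(z,x_l)},\tag{3}$$

with $0/0=0$. We write $\hat p_h=p_{\hat f_h}$ and let $\hat P_h$ be the corresponding kernel.

**Algorithmic Framework.** A transition is flagged when its predicted density is large compared with the density of earlier probes at its destination. The agent seeks a flag and then probes with uniform actions. Given $\alpha\in(0,1/2]$ and $\delta\in(0,1)$, set

$$J=\Big\lceil\log_2\frac1\alpha\Big\rceil,\qquad L=\log\frac{3HJF}{\delta},\qquad T=\Big\lceil\frac{H^2ADL}{\alpha^2}\Big\rceil,\qquad\omega_j=\frac{2^j\alpha^2}{HAL}.$$

**Algorithm 1 (Contrastive Probing).**

1. Play $T$ episodes with uniform actions.
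2. For each level $j=1,\dots,J$ and each round $t=1,\dots,T$:
   - Fit every step by (3).
   - Using the earlier rounds of this level, form $\hat m^t_h(x)=\sum_{i<t}\chi_h^i(x)\,\hat p_h(x\mid z_h^i)$.
   - Define the flag $g_h^t(z,x)=\mathbf 1\{\hat p_h(x\mid z)>\omega_j\hat m^t_h(x)\}$.
   - By dynamic programming, find $\pi^t$ maximizing the probability under $\hat P$ that some transition is flagged.
   - Play one episode $(z_h^t)_{h\le H}$. Follow $\pi^t$ until the first flagged transition, and act uniformly afterwards.
   - Set $\chi_h^t(x)=g_h^t(z_h^t,x)$ if no transition before step $h$ was flagged. Otherwise set $\chi^t_h=0$.
3. Fit every step once more and return the resulting model $\tilde P$.

### 3.2 Main Results for Single-Agent MDP Setting

We begin with the value of the capacity.

**Theorem 3.2 (Capacity of Standard Critics).**

(a) If $\kappa$ has rank at most $d$, then $D(\kappa)\le d$.

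(b) If $\kappa(u,v)=e^{\langle u,v\rangle/\tau}$ on the unit ball of $\mathbb R^d$, then

$$D(\kappa)=\Big(\inf\ \mathbb E\,e^{-\|X-X'\|^2/(2\tau)}\Big)^{-1},$$

where the infimum is over i.i.d. $X,X'$ in the ball. Consequently,

$$\max\Big\{e^{\frac1\tau-\frac1{2d\tau^2}},\ \frac{(2\tau)^{-d/2}}{\Gamma(d/2+1)}\Big\}\le D(\kappa)\le\min\Big\{e^{1/\tau},\ \Big(\frac e{d\tau}+\frac e2\Big)^{d/2}\Big\}.$$

For cosine similarity, where both embeddings lie on the unit sphere, the first lower bound and both upper bounds still hold.

(c) If $\kappa(u,v)=e^{-\mathrm{dist}(u,v)/\tau}$ on a compact metric space, then $D(\kappa)=(\inf\mathbb E\,\kappa(X,X'))^{-1}$, with $X,X'$ i.i.d. in the space.

**Theorem 3.3 (Sample Complexity).** Suppose Assumptions 2.2 and 3.1 hold. Let $\varepsilon\in(0,1]$ and $\alpha=c\varepsilon/(H\log(2H/\varepsilon))$. Algorithm 1 uses

$$O\Big(\frac{H^4AD\,L}{\varepsilon^2}\log^3\frac{2H}\varepsilon\Big)$$

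episodes, and with probability at least $1-\delta$,

$$\sup_\pi\mathrm{TV}(P^\pi,\tilde P^\pi)\le\frac{\varepsilon}{2H}.$$

Hence, for all reward functions simultaneously, an optimal policy of $\tilde P$ is $\varepsilon$-optimal.

The model of Qiu et al. (2022) has $D\le d$. For it, Theorem 3.3 gives the rate of Huang and Cheng (2026) with a contrastive loss, and with no dependence on the minimum density of the negatives.

For the lower bound, the similarity must be able to express small changes in probability. Call $\kappa$ *tunable* if there are $v_0,v_+,v_-$ and weights $w_0,w_+,w_->0$ with the following property: every distribution on $\{0,+,-\}$ whose masses are all at least $1/H$ is proportional to $(w_i\kappa(u,v_i))_i$ for some $u$.

**Theorem 3.4 (Lower Bound).** Let $\kappa$ be tunable with $D(\kappa)\ge D$. Suppose

$$H^2/c\le D\le2^{cH},\qquad A\ge2,\qquad\varepsilon\le c,\qquad\log F\ge c^{-1}\log(DA/\varepsilon).$$

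There are rewards, measures $\nu_h$, and classes of at most $F$ critics built from $\kappa$ with the following property. Any learner that returns an $\varepsilon$-optimal policy with probability at least $1/2$, for every choice of true critics, needs

$$\Omega\Big(\frac{H^4AD\log F}{\varepsilon^2\log^3D}\Big)$$

episodes. This holds even if it knows $\nu_h$ and the next-state encoders.

Some upper limit on $D$ is unavoidable, because uniform play already covers every policy within a factor $A^H$. In particular, a tunable similarity of infinite capacity requires $2^{\Omega(H)}$ episodes.

**Corollary 3.5 (Temperature and Dimension).** Consider the softmax critic on the unit ball with $d\ge2$, and suppose the parameters, with $D=D(\kappa)$, lie in the range of Theorem 3.4. Up to factors polylogarithmic in $D/\varepsilon$, the minimax number of episodes is

$$\frac{H^4A\log F}{\varepsilon^2}\cdot D(\kappa),\qquad\text{where}\qquad D(\kappa)\asymp\begin{cases}e^{1/\tau}&\text{if }d\ge\tau^{-2},\\ \tau^{-d/2}&\text{for fixed }d.\end{cases}$$

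The first case also holds for cosine similarity.

For a given class size, increasing the dimension beyond $\tau^{-2}$ therefore costs nothing, and the temperature alone sets the price of exploration.

Finally, we drop Assumption 3.1. The learner then has no access to $\nu_h$, and it cannot normalize any critic.

**Theorem 3.6 (No Negative Sampling Distribution).** Under Assumption 2.2 alone, Algorithm 2 in Appendix D returns an $\varepsilon$-optimal policy with probability at least $2/3$, using $\mathrm{poly}(D,A,H,\log F,1/\varepsilon)$ episodes. All of its negatives are states that it has visited.

We do not determine the optimal exponent of $D$ in this setting. By Theorem 3.4, it is at least one.

## 4 Contrastive Learning for Markov Game

### 4.1 Algorithm

Run Algorithm 1 on the joint action space, so that $A=|\mathcal A||\mathcal B|$. Then compute a Nash equilibrium of the learned game by backward induction.

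### 4.2 Main Result for Markov Game Setting

**Theorem 4.1 (Sample Complexity).** Under the conditions of Theorem 3.3, this procedure returns an $\varepsilon$-approximate Nash equilibrium with probability at least $1-\delta$, using $\tilde O(H^4|\mathcal A||\mathcal B|D\log(F/\delta)/\varepsilon^2)$ episodes.

*Proof.* By Theorem 3.3, the values of any pair of policies in the true and learned games differ by at most $\varepsilon/2$. The duality gap is zero in the learned game, so it is at most $\varepsilon$ in the true one. ∎

## 5 Theoretical Analysis

### 5.1 Analysis of the Matching Capacity

Theorems 3.2 and 3.4 both start from one identity. Take a batch with score $\mathsf s$. Write $\kappa_{ij}=\kappa(u_i,v_j)$, let $\gamma_i$ be the $i$-th term of the score, and put

$$W_{ij}=\frac{\kappa_{ij}}{\gamma_j\sum_l\kappa_{il}}.$$

Let $I,I'$ be independent with $\Pr(I=i)=\Pr(I'=i)=\gamma_i/\mathsf s$. Since $\sum_j\gamma_jW_{ij}=1$,

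$$W_{ii}=1,\qquad W_{ij}W_{ji}=\frac{\kappa_{ij}\kappa_{ji}}{\kappa_{ii}\kappa_{jj}},\qquad\mathbb E\,W_{II'}=\frac1{\mathsf s}.\tag{4}$$

A lower bound on the cross ratios thus bounds the score from above. Conversely, a large score gives a large random code. For the upper bounds on sample complexity, we need only the following consequence of finite capacity.

**Lemma 5.1 (Envelope).** Under Assumption 2.2, there is $\mu_h\ge0$ with $\int\mu_h\,d\nu_h\le D$ such that, for every $z$, $p_h(\cdot\mid z)\le\mu_h$ holds $\nu_h$-almost everywhere.

Theorem 3.2, Corollary 3.5 and this lemma are proved in Appendix A.

### 5.2 Analysis of the Upper Bound

Within a level, let $m_h^t(x)=\sum_{i<t}\chi_h^i(x)\,p_h(x\mid z_h^i)$. This is the true counterpart of $\hat m_h^t$.

**Lemma 5.2 (Transition Recovery).** With probability at least $1-2HFe^{-L}$, every fit made by Algorithm 1 has the following properties, where $e_h(z)=\mathrm{hel}^2(\hat P_h(\cdot\mid z),P_h(\cdot\mid z))$.

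1. The sum of $e_h(z_h)$ over all earlier episodes is at most $8L$.
2. $\sum_ae_1(s_1,a)\le20AL/T$.
3. For $h\ge2$ and every $m_{h-1}^t$ formed from earlier episodes, $\int\sum_ae_h(x,a)\,m_{h-1}^t(x)\,\nu_{h-1}(dx)\le20AL$.

**Lemma 5.3 (One Level).** With probability at least $1-\delta$, there are sets of trajectories $G_1,\dots,G_J$ such that, for all $j$ and $\pi$,

$$\int_{G_j}\Big(\sqrt{dP^\pi}-\sqrt{d\tilde P^\pi}\Big)^2\lesssim2^j\alpha^2,\qquad(P^\pi+\tilde P^\pi)(G_j^c)\lesssim2^{-j}.$$

Both lemmas are proved in Appendix B. Low levels give high accuracy on common trajectories, and high levels give lower accuracy on nearly all trajectories.

**Proof of Theorem 3.3.** Put $G_0=\emptyset$. Every trajectory lies in $G_J^c$ or in some $G_j\setminus G_{j-1}$. By Cauchy–Schwarz and Lemma 5.3,

$$\int_{G_j\setminus G_{j-1}}|dP^\pi-d\tilde P^\pi|\lesssim\sqrt{2^j\alpha^2}\cdot\sqrt{2^{-(j-1)}}\lesssim\alpha.$$

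The set $G_J^c$ contributes $O(2^{-J})=O(\alpha)$. Hence $\mathrm{TV}(P^\pi,\tilde P^\pi)\lesssim J\alpha$, which is at most $\varepsilon/(2H)$ for small $c$. Returns lie in $[0,H]$, so every value is correct to within $\varepsilon/2$. The number of episodes is $(J+1)T$. ∎

### 5.3 The Remaining Results

**Proof Sketch of Theorem 3.4.** A random code drawn from (4) lets the agent steer to any of $\tilde\Omega(D)$ labels. At each of $\til\Omega(H)$ test steps, one label hides a slightly better action in rare contexts. Testing an action essentially ends the episode. A second-moment argument shows that the right label cannot even be detected before about $H^2\log F/\varepsilon^2$ informative tests have been made there. Appendix C gives the proof.

**Proof Sketch of Theorem 3.6.** The ratio between a transition law and the law of visited states equals the critic times two unknown factors. The factor depending on $z$ cancels in the contrastive task. The factor depending on $s'$ can be approximated with $\mathrm{poly}(D)$ parameters, because the ratio has second moment at most $D$. Appendix D gives the proof.

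## 6 Conclusion

The number of pairs that a critic can match in a batch determines the sample complexity of RL with that critic, up to logarithmic factors and within the range of Theorem 3.4. For the softmax critic, this gives the sharp dependence on temperature and dimension. We leave open the optimal exponent of $D$ without a negative distribution, the optimal horizon dependence when $D\ll H^2$, and whether the product $|\mathcal A||\mathcal B|$ is necessary in games.

## Appendix A. Analysis of the Matching Capacity

### A.1 Proof of Theorem 3.2

**(a)** The score is the trace of a stochastic matrix of rank at most $d$. Such a matrix has at most $d$ nonzero eigenvalues, each of modulus at most one.

**(b)** Let $G(x,x')=e^{-\|x-x'\|^2/(2\tau)}$. Given a batch, put $x_i=(u_i+v_i)/2$, which lies in the ball. Since $\langle a,b\rangle\le\|(a+b)/2\|^2$, identity (4) gives

$$\frac{W_{ij}+W_{ji}}2\ge\sqrt{W_{ij}W_{ji}}=e^{-\langle u_i-u_j,\,v_i-v_j\rangle/(2\tau)}\ge G(x_i,x_j).$$

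Thus $1/\mathsf s\ge\mathbb E\,G(x_I,x_{I'})$, which is the upper bound in the formula.

Conversely, take a distribution $(\pi_i)$ on finitely many points $x_i$. Repeat the pair $(x_i,x_i)$ with multiplicities asymptotically proportional to $\pi_ie^{-\|x_i\|^2/(2\tau)}$. The score converges to

$$\sum_i\frac{\pi_i}{\sum_j\pi_jG(x_i,x_j)}\ \ge\ \frac1{\sum_{i,j}\pi_i\pi_jG(x_i,x_j)},$$

by Jensen's inequality. Finitely supported distributions are weakly dense, so the formula follows.

It remains to estimate the energy $\mathcal E=\mathbb E\,G(X,X')$.

- For every law, $\mathbb E\|X-X'\|^2\le2$. Jensen's inequality gives $\mathcal E\ge e^{-1/\tau}$.
- For every law, $\mathcal E=(2\pi\tau)^{d/2}\int\varphi^2$, where $\varphi$ is the density of $X+\mathcal N(0,\frac\tau2I)$. Jensen's inequality and the Gaussian maximum entropy bound give $\int\varphi^2\ge e^{\int\varphi\log\varphi}\ge(2\pi e(1/d+\tau/2))^{-d/2}$.
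- For the uniform law on the sphere, $\mathcal E=e^{-1/\tau}\,\mathbb E\,e^{X_1/\tau}\le e^{-1/\tau+1/(2d\tau^2)}$. This holds because the even moments of $X_1$ are at most those of $\mathcal N(0,1/d)$.
- For the uniform law on the ball, $\mathcal E\le(2\pi\tau)^{d/2}/\mathrm{vol}(\text{ball})=(2\tau)^{d/2}\Gamma(d/2+1)$.

These are the four stated bounds. The third uses only points of the sphere, and restricting the domain cannot increase the capacity. This proves the claim for cosine similarity.

**(c)** The triangle inequality gives $\kappa_{ij}/\kappa_{ii}\ge\kappa(v_i,v_j)$. Hence $\sqrt{W_{ij}W_{ji}}\ge\kappa(v_i,v_j)$, and (4) gives the upper bound. For the lower bound, repeat $(x_i,x_i)$ in proportion to $\pi_i$ and apply Jensen's inequality as above. ∎

### A.2 Proof of Lemma 5.1

Fix $z_1,\dots,z_k$ and draw $x_1,\dots,x_n$ independently from $\nu_h$. Pair $x_l$ with a point $z_{i(l)}$ that maximizes $p_h(x_l\mid z_i)$, and discard $x_l$ if this maximum is zero. Normalizing constants cancel within each term of the score, so

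$$\sum_l\frac{p_h(x_l\mid z_{i(l)})}{\sum_{l'}p_h(x_{l'}\mid z_{i(l)})}\le D.$$

By the law of large numbers, the left side converges to $\int\max_ip_h(x\mid z_i)\,\nu_h(dx)$.

Let $\mu_h$ be the essential supremum of the family $\{p_h(\cdot\mid z)\}_z$. It is the supremum of a countable subfamily, so monotone convergence gives $\int\mu_h\,d\nu_h\le D$. ∎

### A.3 Proof of Corollary 3.5

Only tunability needs checking. In the stated range, $1/\tau\ge\log D\ge2\log H$. Let $\rho$ be the target distribution, and use unit weights.

On the ball, take $(v_0,v_+,v_-)=(0,e_1,e_2)$ and $u=\tau\log(\rho_+/\rho_0)\,e_1+\tau\log(\rho_-/\rho_0)\,e_2$. Then $\|u\|\le1$.

On the sphere, we have $d\ge\tau^{-2}\ge4$. Take $(v_0,v_+,v_-)=(e_1,e_2,e_3)$. Give $u$ the coordinates $\tau\log\rho_i$ in these directions, and use a fourth coordinate to make its norm one. ∎

## Appendix B. Analysis of the Upper Bound

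We use the following standard bound. Suppose $X_i\in[0,b]$ is $\mathcal G_{i+1}$-measurable for a filtration $(\mathcal G_i)$. With probability at least $1-e^{-L}$, for all $n$,

$$\sum_{i\le n}\mathbb E[X_i\mid\mathcal G_i]\le2\sum_{i\le n}X_i+2bL.\tag{5}$$

It follows from Ville's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$.

### B.1 Proof of Lemma 5.2

Fix $h$, $z$ and $f$, and let $q_f$ be the fraction in (3). Define vectors in $\mathbb R^{K+1}$ by $a_l=\sqrt{p_h(x_l\mid z)}$ and $b_l=\sqrt{p_f(x_l\mid z)}$. Let $\rho=\int\sqrt{p_hp_f}\,d\nu_h$, so that the squared Hellinger error of $f$ at $z$ is $e_f(z)=2(1-\rho)$.

Write $\mathbb E_\nu$ for expectation when all $K+1$ points are drawn from $\nu_h$. By symmetry,

$$\mathbb E\sqrt{q_f/q_{f^*}}=\frac{\mathbb E_\nu[\|a\|^2\cos(a,b)]}{K+1},\qquad\mathbb E_\nu\|a\|^2=K+1,$$

where the cosine is zero if either vector vanishes. Apply $1-\cos\ge(1-\cos^2)/2$, Lagrange's identity, and $b_l^2\le R$:

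$$1-\mathbb E\sqrt{q_f/q_{f^*}}\ \ge\ \frac1{2(K+1)}\sum_{i<l}\mathbb E_\nu\frac{(a_ib_l-a_lb_i)^2}{2R+\sum_{k\ne i,l}b_k^2}.$$

Each numerator is independent of its denominator. Their means are $2(1-\rho^2)$ and $2R+K-1$. By Jensen's inequality, the right side is at least

$$\frac{K(1-\rho^2)}{2(2R+K-1)}\ge\frac{e_f(z)}8.$$

We now follow the usual maximum likelihood argument (see Agarwal et al., 2020). The product over episodes of $\sqrt{q_f/q_{f^*}}\,\exp(e_f(z_h)/8)$ is a nonnegative supermartingale. With probability at least $1-HFe^{-L}$, it stays below $e^L$ for all $f$ and $h$. A minimizer of (3) has $\prod q_f/q_{f^*}\ge1$, which proves claim 1.

Next apply (5), for every $f$ and $h$, to $X_i=e_f(z_h^i)\le2$. Let $\mathcal G_i$ be the history up to $z_{h-1}^i$, or up to the start of episode $i$ when $h=1$. For a minimizer, the conditional means sum to at most $20L$.

The $T$ initial episodes use uniform actions, which gives claim 2. The action after the first flag is also uniform, so

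$$\mathbb E[X_i\mid\mathcal G_i]\ge\frac1A\int\sum_ae_f(x,a)\,\chi_{h-1}^i(x)\,p_{h-1}(x\mid z_{h-1}^i)\,\nu_{h-1}(dx).$$

Summing over the rounds of a level gives claim 3. ∎

### B.2 Proof of Lemma 5.3

Work on the event of Lemma 5.2. Fix a level $j$, and write $\omega=\omega_j$ and $\eta=2^j\alpha^2=\omega HAL$. Since $2^J\le2/\alpha$, we have $\eta\le1$ and $\eta\le4\cdot2^{-j}$. We identify each density with the corresponding measure.

**Step 1: the model is accurate until the first flag.** Fix a round $t$, with fitted model $\hat P$. The inequality $(\sqrt{\sum a_i}-\sqrt{\sum b_i})^2\le\sum(\sqrt{a_i}-\sqrt{b_i})^2$ and claim 1 give

$$\mathrm{hel}^2(\hat m_h^t,m_h^t)\le8L.\tag{6}$$

Let $Q$ be either $P$ or $\tilde P$, and put

$$E_h(x)=\max_a\mathrm{hel}^2\big(\hat P_h(\cdot\mid x,a),Q_h(\cdot\mid x,a)\big)\le2.$$

By the triangle inequality and claim 3, $\int E_h\,m_{h-1}^t\,d\nu_{h-1}\lesssim AL$ for $h\ge2$. An unflagged transition satisfies $\hat p_{h-1}\le\omega\hat m_{h-1}^t$. So for every $\pi$, (1) and (6) give

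$$\mathbb E_{\hat P^\pi}\big[\mathbf 1\{\text{no flag before step }h\}E_h(s_h)\big]\le\omega\int E_h\,\hat m_{h-1}^t\,d\nu_{h-1}\lesssim\omega AL.$$

Claim 2 gives $E_1(s_1)\lesssim\eta$. Therefore

$$\sum_h\mathbb E_{\hat P^\pi}\big[\mathbf 1\{\text{no flag before step }h\}E_h(s_h)\big]\lesssim\eta.\tag{7}$$

Stop each trajectory just after its first flagged transition. By (2) and (7), the stopped laws satisfy

$$\mathrm{hel}^2(\hat P^\pi_{\rm stop},Q^\pi_{\rm stop})\lesssim\eta\qquad\text{for all }\pi.\tag{8}$$

**Step 2: flags become rare.** Let $y_t$ be the conditional probability, given the past, that episode $t$ contains a flag. Suppose its first flagged transition is $(z,x)$ at step $h$. Almost surely, one of the following holds:

- (a) $\hat p_h(x\mid z)>4p_h(x\mid z)$;
- (b) $\omega m_h^t(x)>16\mu_h(x)$ and $\hat m_h^t(x)<m_h^t(x)/4$;
- (c) $\omega m_h^t(x)\le16\mu_h(x)$.

Indeed, if (a) and (c) both fail, then $\omega\hat m_h^t<\hat p_h\le4\mu_h<\omega m_h^t/4$.

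In case (a), $\hat p_h\le4(\sqrt{\hat p_h}-\sqrt{p_h})^2$. By (7), this case has probability $O(\eta)$ under $\hat P$. By (1) and (8), the same is true under $P$.

In case (b), $p_h\le\mu_h\le\frac\omega4\big(\sqrt{m_h^t}-\sqrt{\hat m_h^t}\big)^2$. By (6), this case has probability at most $2H\omega L\le2\eta$.

The probability of case (c) is the conditional mean of

$$X_t=\sum_h\int(m_h^{t+1}-m_h^t)\,\mathbf 1\{\omega m_h^t\le16\mu_h\}\,d\nu_h\in[0,H].$$

Each increment $m_h^{t+1}-m_h^t$ is at most $\mu_h$. Summed over $t$, the integrand is therefore at most $(16/\omega+1)\mu_h$. By Lemma 5.1, $\sum_tX_t\le17HD/\omega$.

Now apply (5), noting that $L\le1/\omega$. With probability at least $1-e^{-L}$,

$$\frac1T\sum_ty_t\lesssim\eta+\frac{HD}{\omega T}\le\eta+2^{-j}\lesssim2^{-j}.$$

**Step 3: conclusion.** Choose a round with $y_t\lesssim2^{-j}$. Let $G_j$ be the set of trajectories that carry no flag of that round.

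By (1) and (8), $\hat P^{\pi^t}(G_j^c)\lesssim2^{-j}$. Since $\pi^t$ maximizes this probability, the bound holds for every policy. A second use of (1) and (8) transfers it to $P^\pi$ and $\tilde P^\pi$.

On $G_j$, the stopped and full trajectories coincide. The Hellinger bound of the lemma thus follows from (8) and the triangle inequality. The total failure probability is at most $(2HF+J)e^{-L}\le\delta$. ∎

## Appendix C. Proof of Theorem 3.4

Let $\ell$ be the largest integer with $\ell2^\ell\le D/256$, and set

$$N=2^\ell,\qquad B=\Big\lfloor\frac H{2(\ell+1)}\Big\rfloor,\qquad M=\lfloor F/N\rfloor,\qquad\Delta=\frac{2000\,\varepsilon}H.$$

For small $c$, we have $\ell\le H/8$, $\Delta\le1/2$, $N\ge2000$ and $\log M\ge\frac12\log F$. Also, $N\gtrsim D/\log D$ and $B\gtrsim H/\log D$.

### C.1 A Code Built from the Similarity

A *label* is either a word in $\{0,1\}^\ell$ or one of the signs $+,-$.

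**Lemma C.1.** There are $u_i,v_i$ and $w_i>0$, indexed by labels, such that the kernel $Q(j\mid i)\propto w_j\kappa(u_i,v_j)$ has these properties:

- for each word $i$, $Q(i\mid i)\ge1-1/(4\ell)$ and $Q(\{+,-\}\mid i)\le1/H$;
- for each sign $i$, $Q(i\mid i)\ge1-1/H$.

*Proof.* Take a batch with score at least $D/2$. Draw $2N$ candidate words and two signs independently from the law of $I$ in (4). For any two different draws, $\mathbb E\,W_{ij}\le2/D$.

Call a candidate $i$ *bad* if $\sum_{\text{candidates }j\ne i}W_{ij}>1/(8\ell)$ or $W_{i+}+W_{i-}>1/H^2$. By Markov's inequality, this has probability at most $32N\ell/D+4H^2/D\le1/4$. So at least $N$ candidates are good with probability at least $1/2$.

Call a sign $i$ *bad* if $\sum_{\text{candidates }j}W_{ij}+HW_{i,-i}>1$. This has probability at most $(4N+2H)/D<1/8$.

Some outcome therefore has $N$ good words and two good signs. Keep these. Set $w_j=1/\gamma_j$ for words and $w_j=H/\gamma_j$ for signs.

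Before normalization, the row of a word has mass $1$ on itself, at most $1/(8\ell)$ on other words, and at most $1/H$ on signs. The row of a sign has mass $H$ on itself and at most $1$ elsewhere. ∎

### C.2 The Instances

A state consists of a label and a context $\xi=(\xi_\theta)_{\theta\in[M]}$. The actions are $0,\dots,A-1$.

The vectors $\xi_\theta\in\mathbb R^{A-1}$ are independent. Each is a uniformly random signed basis vector with probability $1/B$, and zero otherwise. Thus, for $a\ge1$,

$$\mathbb E\,\xi_\theta(a)=0,\qquad\mathbb E|\xi_\theta(a)|=\beta:=\frac1{B(A-1)}.$$

Under each $\nu_h$, the context is independent of the label, and $\psi_h$ ignores it. The context is therefore drawn afresh at every step. The initial label is $0^\ell$. Let $y(s)$ be $0$ on words and $\pm1$ on signs.

The *test steps* are $h_k=k(\ell+1)\le H/2$ for $k\in[B]$. Every other step uses the kernel $Q$ of Lemma C.1. From a sign, the encoder selects the row of that sign. From a word, it selects the row of the word obtained by shifting in the bit $\mathbf 1\{a\ne0\}$.

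At test step $h_k$, the next label lies in $\{0^\ell,+,-\}$, and we use tunability. This step has a hidden parameter $(i_k,\theta_k)\in\{0,1\}^\ell\times[M]$. A *pull* is an action $a\ge1$ taken at a word during a test step.

- Without a pull, $y$ is preserved with probability $1-2/H$. It takes each other value with probability $1/H$.
- After a pull, the next label is $0^\ell$ with probability $1/H$, and it is $\pm$ with probability $(1-1/H)(1\pm\Delta\sigma)/2$. Here $\sigma=\xi_{\theta_k}(a)$ if the current word is $i_k$, and $\sigma=0$ otherwise.

We also set $\sigma=0$ when there is no pull. A *hit* is a pull at the word $i_k$ with $\xi_{\theta_k}(a)\ne0$. Each test step has $NM\le F$ candidate critics, and every other step has one.

A word follows a pull or a signed state with probability at most $1/H$. Hence an episode contains at most two pulls in expectation.

### C.3 Rewards and Values

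Let $P^0$ be the model with $\sigma\equiv0$. Put $Y_h(s)=(H-h+1)\,y(s)/10$, and define

$$r_h(s,a)=\tfrac12+Y_h(s)-P_h^0Y_{h+1}(s,a),$$

where the last term is zero at $h=H$. Since $|y-P_h^0y|\le3/H$, the rewards lie in $[0,1]$. Telescoping gives

$$V^\pi=\frac H2+\sum_k\Delta_k\,\mathbb E^\pi[\sigma\text{ at step }h_k],\qquad\Delta_k=\Big(1-\frac1H\Big)\frac{\Delta(H-h_k)}{10}\in\Big[\frac{\Delta H}{40},\frac{\Delta H}{10}\Big].$$

Consider the policy that writes $i_k$ in the $\ell$ steps before $h_k$, and pulls only when it can obtain $\sigma=1$. It pulls at step $h_k$ with probability at least

$$\Big(1-\frac2H\Big)^{H/2}\Big(1-\frac1{2B}\Big)^B\Big(1-\frac1{4\ell}\Big)^\ell\frac1{2B}\ \ge\ \frac3{64B}.$$

So the optimal value is at least $H/2+\Delta H/1000=H/2+2\varepsilon$. It follows that every $\varepsilon$-optimal policy makes at least $1/200$ hits in expectation.

Suppose a learner succeeds after $n\ge1$ episodes, and run its output in episode $n+1$. For every parameter, that episode contains at least $1/400$ hits in expectation. We now contradict this for small $n$, with the parameters drawn independently and uniformly.

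### C.4 Few Hits Occur

Fix $k$ and the parameters of the other test steps. Let $\mathbb P_0$ be the law of the whole interaction when $\sigma\equiv0$ at step $h_k$. Put $n_1=\lfloor\log M/(2\Delta^2)\rfloor$.

The *censored model* $(i,\theta)$ is the instance with $(i_k,\theta_k)=(i,\theta)$, except that $\sigma$ is set to zero at step $h_k$ once $n_1$ hits have occurred there. Let $\Lambda_{i,\theta}^t$ be its likelihood ratio with respect to $\mathbb P_0$ after $t$ episodes.

Each uncensored hit multiplies this ratio by $1+\Delta\sigma y(s')$, and $y(s')$ is symmetric under $\mathbb P_0$. Therefore

$$\mathbb E_0(\Lambda_{i,\theta}^t)^2\le(1+\Delta^2)^{n_1}\le\sqrt M.$$

Consider the context at step $h_k$ of episode $t$. Let $\zeta_\theta(a)$ be either $\xi_\theta(a)$ or $|\xi_\theta(a)|-\beta$. These variables are centered, independent across $\theta$, and independent of earlier episodes. Their variances sum over $a$ to at most one. So for any weights $0\le\lambda_\theta\le\Lambda_{i,\theta}^{t-1}$ determined by earlier episodes,

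$$\mathbb E_0\sum_{a\ge1}\Big(\frac1M\sum_\theta\lambda_\theta\zeta_\theta(a)\Big)^2\le M^{-1/2}.\tag{9}$$

The sum over $a$ covers whichever action the learner chooses.

With the first choice of $\zeta$, (9) bounds the squared increments of the martingale $\bar\Lambda_i^t=M^{-1}\sum_\theta\Lambda_{i,\theta}^t$. Hence $\mathbb E_0|\bar\Lambda_i^t-1|\le\sqrt nM^{-1/4}$ for $t\le n$.

Let $t\le n+1$. Let $E$ be an event that implies a pull at step $h_k$ of episode $t$ and is determined by the history up to that action. Let $E_i$ be the part of $E$ on which the word is $i$. The second choice of $\zeta$ gives

$$\begin{aligned}\frac1{NM}\sum_{i,\theta}\mathbb P^{\rm cens}_{i,\theta}(E\cap\text{hit})&=\frac1N\sum_i\mathbb E_0\Big[\mathbf 1_{E_i}\frac1M\sum_\theta\Lambda_{i,\theta}^{t-1}|\xi_\theta(a)|\Big]\\&\le\frac\beta N\sum_i\mathbb E_0\big[\mathbf 1_{E_i}\bar\Lambda_i^{t-1}\big]+M^{-1/4}\\&\le\frac\beta N\,\mathbb P_0(E)+2\sqrt nM^{-1/4}.\end{aligned}\tag{10}$$

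Set $n_2=\lfloor Nn_1/(2000\beta)\rfloor$. Apply (10) to the event that episode $t$ makes one of the first $n_2$ pulls at step $h_k$, and sum over $t\le n$. The true and censored models agree through the $n_1$-th hit. By Markov's inequality, the probability $\varrho_k$ that the true model has $n_1$ hits at step $h_k$ within $n$ episodes satisfies

$$\varrho_k\le\Pr(\text{more than }n_2\text{ pulls at }h_k\text{ in }n\text{ episodes})+\frac1{2000}+2n^{3/2}M^{-1/4}.$$

Now consider episode $n+1$. If $n_1$ hits have already occurred, a new hit still requires $\xi_{\theta_k}\ne0$, which has probability $1/B$. Otherwise the true and censored models agree, and (10) applies. So a hit at step $h_k$ has probability at most

$$\frac{\varrho_k}B+\frac\beta N+2\sqrt nM^{-1/4}.$$

Average over the other parameters and sum over $k$. The first $n$ episodes contain at most $2n$ pulls in expectation. The expected number of hits in episode $n+1$ is thus at most

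$$\frac{2n}{Bn_2}+\frac1{2000}+\frac1N+4Hn^{3/2}M^{-1/4}.$$

Suppose $n\le Bn_2/4000$. Then each of the first three terms is at most $1/2000$. So is the fourth, because $n\le H^4AD\log F/\varepsilon^2$ and $F\ge(DA/\varepsilon)^{1/c}$. The total is at most $1/500<1/400$, a contradiction. Hence

$$n>\frac{Bn_2}{4000}\gtrsim\frac{B^2AN\log M}{\Delta^2}\gtrsim\frac{H^4AD\log F}{\varepsilon^2\log^3D}.\qquad∎$$

## Appendix D. Proof of Theorem 3.6

Densities below are taken with respect to the unknown measures $\nu_h$. They are used only in the analysis.

### D.1 Contrastive Estimation from Visited States

Fix a step and a law $\rho$ of $z$. Let $m(x)=\mathbb E_{z\sim\rho}\,p(x\mid z)$ and $w(z,x)=p(x\mid z)/m(x)$. By Lemma 5.1,

$$\mathbb E_{z\sim\rho,\,x\sim m}\,w(z,x)^2=\int\frac{\mathbb E_\rho\,p(x\mid z)^2}{m(x)}\,\nu(dx)\le\int\mu\,d\nu\le D.\tag{11}$$

**Lemma D.1.** Let $\epsilon_0\in(0,1)$ and $N=\lceil4D/\epsilon_0^2\rceil$. From $\mathrm{poly}(D,\log F,1/\epsilon_0)$ independent transitions with $z\sim\rho$, one can learn probability vectors $q(z,x_{1:N})$ such that, for fresh independent $z\sim\rho$ and $x_1,\dots,x_N\sim m$,

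$$\mathbb E\sum_j\Big|q_j(z,x_{1:N})-\frac{w(z,x_j)}N\Big|\le\epsilon_0.$$

The expectation includes the training data.

*Proof.* Draw landmarks $z_1,\dots,z_k\sim\rho$. For $f\in\mathcal F$ and $b\in(0,\infty)^k$, define

$$q_j^{f,b}(z,x_{1:N})\ \propto\ \frac{f(z,x_j)}{\sum_lb_lf(z_l,x_j)}.$$

A fraction with zero denominator is read as zero, and the vector is uniform if all fractions vanish. This form of weighting comes from biased sampling (Vardi, 1985).

A training example consists of $N$ independent transitions and a uniform index $I$. It shows all $N$ next states and the $I$-th state-action pair, and its label is $I$. We minimize the average of $\|q^{f,b}-e_I\|_2^2$ over $n$ examples, to within $1/n$. The Bayes predictor is $q_j^*\propto w(z,x_j)$, and the excess risk of $q$ is $\mathbb E\|q-q^*\|_2^2$.

*Approximation.* Take $f=f^*$ and $b_l=1/\int f^*(z_l,\cdot)\,d\nu$. Then

$$q_j^{f,b}\propto\frac{w(z,x_j)}{\bar w(x_j)},\qquad\bar w(x)=\frac1k\sum_lw(z_l,x).$$

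Each $x_j$ has marginal law $m$. By (11) and Chebyshev's inequality, all $N$ values $\bar w(x_j)$ lie within $\zeta\le1/2$ of one, except with probability $ND/(k\zeta^2)$. On this event, $\|q^{f,b}-q^*\|_1\lesssim\zeta$. Taking $\zeta=(ND/k)^{1/4}$ gives expected excess risk $O(\sqrt{ND/k})$.

*Estimation.* For fixed $f$, comparing the loss of an example with a threshold is one polynomial inequality in $b$, of degree $O(N)$. Such a class has pseudo-dimension $O(k\log N)$ (Goldberg and Jerrum, 1995). The loss is bounded by two. Uniform convergence (Anthony and Bartlett, 1999) and a union bound over $f$ then give expected excess risk

$$\mathcal R=O\big(\sqrt{ND/k}\big)+\tilde O\big(\sqrt{(k+\log F)/n}\big).$$

*Change of measure.* The law of a training input has density $S=\frac1N\sum_jw(z,x_j)$ with respect to $\rho\otimes m^N$. Under this product law, $\mathbb E|S-1|\le\sqrt{D/N}\le\epsilon_0/2$ by (11). Moreover,

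$$\sum_j\Big|q_j-\frac{w(z,x_j)}N\Big|=\|q-Sq^*\|_1\le S\|q-q^*\|_1+|S-1|.$$

The expectation is at most $\sqrt{N\mathcal R}+\epsilon_0/2$. Polynomially large $k$ and $n$ make this at most $\epsilon_0$. ∎

### D.2 Exploration

Set $T=\lceil12H^2D/\varepsilon\rceil$, $\lambda=HT$ and $\epsilon_0=\varepsilon/(48\lambda H^3A)$. Let $\pi^0$ be the uniform policy. Planning on sampled states follows Rust (1997).

**Algorithm 2.** For $t=1,\dots,T$:

1. Define a behavior policy. It picks $i\in\{0,\dots,t-1\}$ and a switching step in $[H]$ uniformly. It follows $\pi^i$ before that step and acts uniformly from that step on. Let $\rho_h$ be its law of $z_h$, and $m_h$ its law of $s_{h+1}$.
2. For each $h<H$, apply Lemma D.1 to $\rho_h$. Draw fresh states $x_{1:N}\sim m_h$, independently across steps.
3. Form the model that moves from $z$ to $x_j$ with probability $\min\{q_j(z,x_{1:N}),\lambda/N\}$. The remaining probability goes to a sink with zero reward.
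4. By backward induction in this model, compute $\pi^t$ maximizing the probability of reaching the sink, and $\hat\pi^t$ maximizing the reward. Both are defined at every state.

Return $\hat\pi^t$ for a uniformly random $t$.

**Proof of Theorem 3.6.** In round $t$, consider the *truncated MDP* with transition density $\min\{p_h(x\mid z),\lambda m_h(x)\}$, whose missing mass goes to the sink. Let $U_t(\pi)$ be its probability of reaching the sink under $\pi$.

*Coverage.* Episodes that switch after step $h$ have the same law of $s_h$ as episodes that switch at step $h$. So under $\rho_h$, every action has conditional probability at least $1/(HA)$. In the truncated MDP, the state law of any policy outside the sink is at most $\lambda$ times that of the behavior policy. Its state-action law is therefore at most $\lambda HA\rho_h$.

*Planning error.* Let $V$ take values in $[0,1]$, vanish at the sink, and be independent of the states sampled for step $h$. Compare its backups in the learned and truncated models. By Lemma D.1 and (11), their expected $L^1(\rho_h)$ distance is at most $\epsilon_0+\sqrt{D/N}\le2\epsilon_0$.

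The value functions in backward induction have this independence, because they use only the samples of later steps. For the sink objective, apply the bound to $1-V$.

By telescoping, the suboptimality of a greedy policy is at most twice the largest expected sum of absolute backup errors over all policies. Combining this with coverage, $\pi^t$ has expected suboptimality at most $4\lambda H^2A\epsilon_0$ in the truncated MDP. For $\hat\pi^t$, the bound is $H$ times as large.

*Potential.* Let $d_h^i$ be the true density of $s_{h+1}$ under $\pi^i$. In round $t$, we have $\lambda m_h\ge\sum_{i<t}d_h^i$. Mass is lost only where $\lambda m_h<\mu_h$, so

$$\sum_tU_t(\pi^t)\le\sum_h\int\sum_td_h^t\,\mathbf 1\Big\{\sum_{i<t}d_h^i<\mu_h\Big\}\,d\nu_h\le2HD.$$

The last step uses $d_h^t\le\mu_h$ and Lemma 5.1.

*Conclusion.* Truncation lowers the value of any policy $\pi$ by an amount between $0$ and $HU_t(\pi)$. The expected suboptimality of the output is therefore at most

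$$\frac{2H^2D}T+8\lambda H^3A\epsilon_0\le\frac\varepsilon3.$$

Markov's inequality gives success probability at least $2/3$. The algorithm applies Lemma D.1 at most $TH$ times, so it uses $\mathrm{poly}(D,A,H,\log F,1/\varepsilon)$ episodes. ∎
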